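# An Odd Power of the Objective Makes Sum-of-Squares Bounds Exact for Convex Polynomial Programs, with Sharp Rates in the Nonconvex Archimedean Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the nonlinear penalty function $[f-c]^k+\sum_i\sigma_ig_i$ of a polynomial program, where $k$ is odd and both the multipliers $\sigma_i$ and the function itself are sums of squares. The case $k=1$ is Lasserre's hierarchy, which can be inexact at every degree even for convex problems. We prove that every feasible program with convex polynomial data and finite optimal value has an exact certificate for some odd $k$. No constraint qualification, curvature condition or compactness is needed. If the constraints are Archimedean, $k$ depends only on the number of variables and the degree of the data, although we give no bound on the degree of the multipliers. For a fixed Archimedean program without convexity, accuracy $\epsilon$ is certified at degree $O(\epsilon^{-1/4}\log^2(1/\epsilon))$ by a single power, and at degree $O(\log^3(1/\epsilon))$ by a nonnegative combination of odd powers. Both orders are sharp in the worst case.

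## 1. Introduction

We are concerned with the problem

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ \ i\in I=\{1,\dots,m\},\quad x\in\mathbb R^n,$$

where $f$ and the $g_i$ are real polynomials. Throughout, the feasible set $X_0$ is nonempty and $f^*=\inf_{X_0}f$ is finite.

Zangwill's penalty function [1] can be exact with a finite parameter, but it is not smooth. Rubinov and Yang [2] studied penalty functions in which the objective is replaced by $[f(x)-c]^k$. The paper [3], which is our starting point, smooths such a function. Its convergence theorem requires a global minimizer of each subproblem and lets the penalty parameter grow. Since the power does not change the solutions of $(P)$, a basic question remains: does transforming the objective make the global optimum easier to certify?

We answer this question for subproblems that are semidefinite programs. Let $\Sigma$ be the set of sums of squares of polynomials. For odd $k$ and $\sigma_i\in\Sigma$, put

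$$F^k_\sigma(x,c)=[f(x)-c]^k+\sum_{i\in I}\sigma_i(x)g_i(x).\tag{1}$$

If $F^k_\sigma(\cdot,c)\in\Sigma$, then $c\le f^*$. Define

$$Q_d=\Big\{\sigma_0-\sum_{i\in I}\sigma_ig_i:\ \sigma_0,\sigma_i\in\Sigma,\ \deg\sigma_0\le d,\ \deg(\sigma_ig_i)\le d\Big\},\qquad Q=\bigcup_dQ_d,$$

$$f_{k,d}=\sup\{c:\ (f-c)^k\in Q_d\}\le f^*.$$

The degree $d$ also bounds the degree of $(f-c)^k$, so different exponents are compared at the same semidefinite program size. The set $Q$ is *Archimedean* if for every polynomial $h$ there is a constant $N$ with $N-h\in Q$. This holds, for instance, when one constraint is $\|x\|^2\le N$.

The numbers $f_{1,d}$ are Lasserre's bounds [4]. By Putinar's theorem [5], they converge to $f^*$ when $Q$ is Archimedean. In that case Nie [6] proved finite convergence under linear independence, strict complementarity and second-order sufficiency. For convex problems, the finite convergence theorems in [7,8,9] need either SOS-convex data, or a Slater-type condition together with a positive definite Hessian. Some such assumption is unavoidable, because Blekherman [10] found convex forms that are not sums of squares. Recently, Zhao and Gan [11] showed that the worst-case degree needed for accuracy $\epsilon$ on a fixed Archimedean problem has order $\epsilon^{-1/2}\log^2(1/\epsilon)$. Better polynomial rates hold on special sets such as the hypercube [12].

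The Krivine–Stengle theorem [13] gives an exact certificate for every problem, but it uses all $2^m$ products of constraints and an unknown multiplier on the objective. Scheiderer [14] proved that large odd powers of positive definite forms are sums of squares. Blekherman, Kozhasov and Reznick [15] studied nonnegative forms with no such odd power, for example the Motzkin form. Zeros are therefore a real obstacle, and $f-f^*$ vanishes at every solution of $(P)$.

Our results are as follows.

1. If $f$ and all $g_i$ are convex, then $(f-f^*)^k\in Q$ for some odd $k$, so $f_{k,d}=f^*$ for large $d$. If $Q$ is also Archimedean, one exponent serves all problems of given dimension and degree (Theorem 1).
2. For any fixed Archimedean problem, a suitable odd power reaches accuracy $\epsilon$ at degree $O(\epsilon^{-1/4}\log^2(1/\epsilon))$. This squares the worst-case error of Lasserre's hierarchy, from $d^{-2}\log^4d$ to $d^{-4}\log^8d$. A nonnegative combination of odd powers needs only degree $O(\log^3(1/\epsilon))$ (Theorem 2).
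3. Both orders are attained by one problem in three variables. The second cannot be improved by any polynomial transformation that is negative below the certified bound (Theorem 4).

Section 2 proves exactness and the upper bounds. Section 3 gives an algorithm that works with semidefinite programs of one fixed size. Section 4 contains three examples, including the lower bounds, and Section 5 concludes.

## 2. Nonlinear Penalty Functions with Odd Powers

We treat convex problems first and general Archimedean problems afterwards.

A *quadratic module* in a commutative $\mathbb R$-algebra is a set $M$ that contains $1$ and is closed under addition and under multiplication by squares. Both $\Sigma$ and $Q$ are examples. If an odd power of an element lies in $M$, so do its higher odd powers. The set $M\cap-M$ is an ideal, since $4h=(h+1)^2-(h-1)^2$.

Nonnegative univariate polynomials and nonnegative binary forms are sums of squares. In particular, for odd $k$,

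$$(f-c')^k\in Q_d\ \text{ and }\ c\le c'\quad\Longrightarrow\quad(f-c)^k\in Q_d.\tag{2}$$

For $M=\Sigma$, the following closure property appears in [15].

**Lemma 1.** *Let $M$ be a quadratic module and $k$ odd. If $s^k,t^k\in M$, then $(s+t)^{2k-1}\in M$. Hence a nonnegative combination of $N$ elements whose $k$-th powers lie in $M$ has an odd power in $M$, with exponent depending only on $k$ and $N$.*

**Proof.** Let $\beta=\int_0^1[\theta(1-\theta)]^{k-1}d\theta$ and

$$W(s,t)=\beta^{-1}\int_0^1[\theta(s+t-\theta s)]^{k-1}d\theta .$$

This binary form is nonnegative, so it is a sum of squares. When $s+t=1$, the quantities $s^kW(s,t)$ and $t^kW(t,s)$ are the integrals of $\beta^{-1}[\theta(1-\theta)]^{k-1}$ from $0$ to $s$ and from $s$ to $1$. By homogeneity,

$$(s+t)^{2k-1}=s^kW(s,t)+t^kW(t,s).$$

This proves the first assertion, and the second follows by induction on $N$. ☐

Next we describe the shape of a convex polynomial. Part (ii) is the local normal form of Schulz [16]. Part (i) combines it with its analogue at infinity in a single coordinate system.

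**Lemma 2.** *Let $p$ be a nonconstant convex polynomial on $\mathbb R^n$ with $p^*=\inf p>-\infty$. There are affine coordinates in which $p$ depends only on $y=(y_1,\dots,y_r)$, and even integers $2\le a_i\le b_i\le\deg p$, such that:*

*(i) for some $C>1$,*

$$C^{-1}P\le p-p^*\le CP,\qquad P(y)=\sum_{i=1}^r\big(y_i^{a_i}+y_i^{b_i}\big);$$

*(ii) if $y^\alpha$ is given the weight $\sum_i\alpha_i/a_i$, then $p-p^*$ equals $p_0$ plus terms of weight greater than one, where $p_0$ has only terms of weight one, is convex, and is positive for $y\neq0$.*

**Proof.** Suppose a sublevel set of $p$ contains a ray $x_0+tv$, $t\ge0$. The polynomial $p$ is bounded on this ray, so it is constant on the whole line. For any $x$,

$$p(x+tv)\le\tfrac12p(2x-x_0)+\tfrac12p(x_0+2tv).$$

Thus the convex function $t\mapsto p(x+tv)$ is bounded above on $\mathbb R$, and hence constant.

Factor out the subspace of directions along which $p$ is invariant. On the remaining space $\mathbb R^r$ the sublevel sets contain no rays, so they are compact. We may therefore assume $p(0)=p^*=0$. Since $p$ is constant on no segment, it is positive elsewhere.

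For $v\ne0$, let $a(v)$ and $b(v)$ be the lowest and highest degrees occurring in $t\mapsto p(tv)$. Both are even and positive, and the corresponding coefficients are positive. The inequality $0\le p(t(v+w))\le\frac12p(2tv)+\frac12p(2tw)$ shows that

$$\{v:a(v)\ge j\}\cup\{0\}\qquad\text{and}\qquad\{v:b(v)\le j\}\cup\{0\}$$

are subspaces. Any two chains of subspaces have a common adapted basis, that is, a basis $e_1,\dots,e_r$ such that each subspace is spanned by some of the $e_i$. Use it as the coordinate basis, and put $a_i=a(e_i)$ and $b_i=b(e_i)$. Then

$$a(v)=\min\{a_i:v_i\ne0\},\qquad b(v)=\max\{b_i:v_i\ne0\}.\tag{3}$$

Jensen's inequality gives $p(y)\le\frac1r\sum_ip(ry_ie_i)\le CP(y)$.

Let $\delta_ty=(t^{1/a_i}y_i)_i$. The function $p(\delta_ty)/t$ is a finite sum of powers of $t$ with polynomial coefficients. For each $y$ it stays bounded as $t\downarrow0$. Hence $p$ has no terms of weight below one, and $p(\delta_ty)/t$ converges coefficientwise to the weight-one part $p_0$. This limit is convex and nonnegative.

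The zero set of $p_0$ is convex and contains $0$. With each of its points it contains the line through that point and $0$, because $p_0$ is a polynomial. So it is a subspace, and it is invariant under $\delta_2$. We conclude:

$(*)$ If $p_0$ has a nonzero zero, it has a nonzero zero $v$ supported on indices with one common value $a_i=j$.

For such a $v$, however, (3) gives $p_0(v)=\lim_{s\downarrow0}p(sv)/s^j>0$. This proves (ii). Uniform convergence on $\{\sum_iy_i^{a_i}=1\}$ now shows that $p/P$ is bounded away from zero near the origin.

The same argument with $b_i$ in place of $a_i$ and $t\to\infty$ shows that $p/P$ is bounded away from zero outside a large ball. On the remaining compact region $p/P$ is continuous and positive. This proves (i). ☐

The next lemma is a toric version of Scheiderer's theorem [14]. We derive it from the following form of Schmüdgen's theorem [17]. Let $\mathcal A$ be a finitely generated $\mathbb R$-algebra whose set of real points $\operatorname{Hom}(\mathcal A,\mathbb R)$ is compact. Then every element that is positive at all real points is a sum of squares in $\mathcal A$.

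**Lemma 3.** *Let $P\neq0$ be a sum of squares of monomials in $y_1,\dots,y_r$, with repetitions allowed. If a polynomial $q$ satisfies $C^{-1}P\le q\le CP$ on $\mathbb R^r$ for some $C>1$, then $q^k\in\Sigma$ for some odd $k$.*

**Proof.** Write $P=\sum_\beta y^\beta$, and let $\Delta$ be the convex hull of the exponents $\beta$. Every exponent of $q$ lies in $\Delta$. Otherwise, for a generic separating vector $w$, the ratio $q/P$ would be unbounded along the curve $(t^{w_i})_i$. Let

$$\Lambda=\{(\alpha,j)\in\mathbb Z^r\times\mathbb Z_{\ge0}:\alpha\in j\Delta\},\qquad \mathcal A=\operatorname{span}\{y^\alpha/q^j:(\alpha,j)\in\Lambda\}.$$

By Gordan's lemma, $\mathcal A$ is a finitely generated algebra.

Let $\chi$ be a real point of $\mathcal A$. The map $(\alpha,j)\mapsto\chi(y^\alpha/q^j)$ is multiplicative on $\Lambda$, so its support consists of the lattice points of a face of the cone over $\Delta$ (see [18]). Since $\chi(q/q)=1$, this is the cone over a nonempty face $\Gamma$ of $\Delta$. The support generates a direct summand of $\mathbb Z^{r+1}$. Therefore, on the support,

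$$\chi(y^\alpha/q^j)=z^\alpha\lambda^j$$

for some nonzero real numbers $z_1,\dots,z_r,\lambda$. Moreover $\lambda q_\Gamma(z)=1$, where $q_\Gamma$ is the part of $q$ with exponents in $\Gamma$.

Choose a linear functional $w$ whose maximum on $\Delta$ is attained exactly on $\Gamma$, and put $y(t)=(z_it^{w_i})_i$. Then

$$\chi(h)=\lim_{t\to\infty}h(y(t))\qquad(h\in\mathcal A).$$

Since $|y^\alpha|\le P^j$ for $\alpha\in j\Delta$, we get $|\chi(y^\alpha/q^j)|\le C^j$. So the set of real points is compact. On it, the element $\xi=P/q\in\mathcal A$ takes values in $[1/C,C]$.

Each exponent $\alpha$ of $q$ is a rational convex combination of the $\beta$. Hence, for some $N$, every such $y^{N\alpha}$ is a product of $N$ terms of $P$. For large $K$, each term in the expansion of $q^K$ contains one of these $N$-th powers. Thus $q^K=\sum_\beta y^\beta r_\beta$, where the exponents of $r_\beta$ lie in $(K-1)\Delta$. Dividing by $q^{K-1}$ gives $q=\sum_\beta y^\beta h_\beta$ with $h_\beta\in\mathcal A$. It follows that, for every $j\ge1$,

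$$q=\sum_\beta y^\beta\left[(1-\xi/C)^jh_\beta+\frac{1-(1-\xi/C)^j}{\xi}\right].$$

The fraction is a polynomial in $\xi$, so each bracket belongs to $\mathcal A$. As $j\to\infty$, each bracket tends to $1/\xi\ge1/C$ uniformly on the real points. For large $j$, Schmüdgen's theorem makes all brackets sums of squares in $\mathcal A$. Each $y^\beta$ is a square, and multiplication by a large even power of $q$ clears the denominators. ☐

To obtain a uniform exponent we use a special case of Scheiderer's local–global principle [19, Corollary 3.17]. Suppose a polynomial is positive on the ball $\|y\|^2\le N$ except at the origin, and is a sum of squares in the power series ring $\mathbb R[[y]]$. Then it belongs to $\Sigma+\Sigma\cdot(N-\|y\|^2)$.

**Lemma 4.** *Let $p$ be a nonconstant nonnegative convex polynomial of degree at most $D$. Then*

$$p=q+\ell^a+\sigma,$$

*where $\ell$ is a nonconstant affine function, $a$ is even with $2\le a\le D$, $\sigma\in\Sigma$, and $q^\kappa\in Q$ for some odd $\kappa$. If $Q$ is Archimedean, $\kappa$ can be chosen to depend only on $n$ and $D$.*

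**Proof.** For the first assertion, apply Lemma 3 to $q=p-p^*-P/(2C)$ from Lemma 2. Take $a=a_1$ and let $\ell$ be a suitable multiple of $y_1$.

Now let $Q$ be Archimedean. There are finitely many choices of $r$ and $(a_i)$, so we fix one. Put $P_0=\sum_iy_i^{a_i}$.

*(1) The part of weight one.* Group the variables according to the value of $a_i$. A linear change within each group preserves Lemma 2(ii). By John's ellipsoid theorem, we can arrange that

$$n^{-j/2}\|v\|^j\le p_0(v)\le\|v\|^j$$

for every $v$ supported on the group with $a_i=j$. Let $\mathcal C$ be the set of nonnegative convex polynomials of weight one that satisfy these inequalities. It is closed, and it is bounded by Jensen's inequality. By the argument for $(*)$, each of its members is positive away from the origin.

Given $\bar p\in\mathcal C$, choose $\eta>0$ with $\bar p\ge4\eta P_0$. For each monomial $y^\alpha$ of weight one, Lemma 3 applies to $\bar p-2\eta P_0\pm\eta y^\alpha$. By Lemma 1, one odd exponent works on the convex hull of these finitely many polynomials. This hull is a neighborhood of $\bar p-2\eta P_0$ among the polynomials of weight one. By compactness of $\mathcal C$, there is an odd $k_1=k_1(n,D)$ such that

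$$(p_0-2\eta P_0)^{k_1}\in\Sigma\quad\text{for some }\eta>0 .$$

*(2) The terms of higher weight.* Let $y^\alpha$ have degree at most $D$ and weight greater than one. Then $|y^\alpha|\le P_0+P_0^D$, and

$$3P_0\pm y^\alpha=\big[2(P_0+P_0^D)\pm y^\alpha\big]+P_0(1-2P_0^{D-1}).$$

Lemma 3 applies to the bracket, and the last term is a sum of squares in $\mathbb R[[y]]$. By Lemma 1, some odd power of $3P_0\pm y^\alpha$ is a sum of squares in $\mathbb R[[y]]$. Substituting $\delta_ty$ for $y$ and rescaling shows that the same exponent works for $\lambda P_0+\lambda'y^\alpha$, for all $\lambda>0$ and $\lambda'\in\mathbb R$. Only finitely many $\alpha$ occur for given $n$ and $D$.

*(3) Conclusion.* Let $0<\eta'<\eta$ and $q=p-p^*-\eta'P_0$. Then $q$ is the sum of $p_0-2\eta P_0$ and a bounded number of polynomials of the kind treated in (2). By Lemma 1, $q^\kappa$ is a sum of squares in $\mathbb R[[y]]$ for an odd $\kappa=\kappa(n,D)$.

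Choose $N>0$ with $N-\|y\|^2\in Q$. By Lemma 2, we can take $\eta'$ so small that $q$ is positive on this ball except at the origin. The local–global principle gives $q^\kappa\in Q$. Finally, $p-q=p^*+\eta'P_0$ has the form $\ell^a+\sigma$. ☐

**Theorem 1.** *Suppose that $f$ and all $g_i$ are convex polynomials of degree at most $D$, that $X_0\neq\emptyset$, and that $f^*$ is finite. Then there are an odd $k$ and $\sigma_i\in\Sigma$ such that*

$$[f-f^*]^k+\sum_{i\in I}\sigma_ig_i\in\Sigma .$$

*In particular, $f_{k,d}=f^*$ for all large $d$, and the supremum is attained. If $Q$ is Archimedean, $k$ can be chosen to depend only on $n$ and $D$.*

**Proof.** We use induction on $n$, the case $n=0$ being trivial. Delete all constant constraints, which changes neither $X_0$ nor $Q$.

The system $f-f^*<0$, $g_i<0$ $(i\in I)$ has no solution. By the convex theorem of the alternative [20, Theorem 21.1], there are $\lambda_0,\dots,\lambda_m\ge0$, not all zero, with

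$$p=\lambda_0(f-f^*)+\sum_{i\in I}\lambda_ig_i\ge0\quad\text{on }\mathbb R^n .$$

If $p$ is nonconstant, write $p=q+\ell^a+\sigma$ with $q^\kappa\in Q$, as in Lemma 4.

*Case 1: $\lambda_0>0$.* If $p$ is constant, then $f-f^*\in Q$. Otherwise $\lambda_0(f-f^*)\in q+Q$, and Lemma 1 gives $(f-f^*)^{2\kappa-1}\in Q$.

*Case 2: $\lambda_0=0$.* Now $-p\in Q$. We claim that

$$\ell^e\in Q\cap-Q\tag{4}$$

for some nonconstant affine $\ell$ and some even $e>0$.

If $p$ is nonconstant, then $-\ell^a=q+(\sigma-p)\in q+Q$. Lemma 1 gives (4) with $e=a(2\kappa-1)$. If $p$ is constant, it is zero because $X_0\ne\emptyset$. Take $i$ with $\lambda_i>0$. Then $\lambda_ig_i=-\sum_{j\ne i}\lambda_jg_j$ is both convex and concave, and $\pm g_i\in Q$. So (4) holds with $\ell=g_i$ and $e=2$.

By (4), $\ell$ vanishes on $X_0$. Choose coordinates with $\ell=x_n$, and set $x_n=0$ in all the data. This gives a convex problem in $n-1$ variables with the same optimal value. Its quadratic module is Archimedean if $Q$ is. By induction, there are an odd $k'$, sums of squares $\sigma_i$ and a polynomial $h$ with

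$$(f-f^*)^{k'}=\Big(\sigma_0-\sum_{i\in I}\sigma_ig_i\Big)+\ell h .$$

Since $Q\cap-Q$ is an ideal, (4) gives $(\ell h)^{e+1}\in Q$. Lemma 1 then yields $(f-f^*)^{k'(2e+1)}\in Q$.

In the Archimedean case, $\kappa$, $e$ and $k'$ are bounded in terms of $n$ and $D$. Since the exponent can always be raised to a larger odd number, the last assertion follows. ☐

**Remark 1.** With $m=0$, Theorem 1 and (2) show that every nonnegative convex polynomial has an odd power that is a sum of squares. In general, the certificate implies $f+\sum_i\sigma_i^{1/k}(g_i^+)^{1/k}\ge f^*$ on $\mathbb R^n$, where $g_i^+=\max\{g_i,0\}$. It is therefore an algebraic proof that the penalty function of order $1/k$ is exact on bounded sets.

We now drop convexity and assume that $Q$ is Archimedean. The problem is fixed, $\epsilon>0$ is small, and $L=\log(1/\epsilon)$. Constants in $O(\cdot)$ may depend on the problem. After multiplying the data by positive constants, we may assume

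$$\tfrac12\pm(f-f^*)\in Q,\qquad\tfrac12\pm g_i\in Q.$$

We use two elementary rules.

**(R1)** If $p-\alpha,\ \beta-p\in Q_{O(1)}$ with $\alpha<\beta$, and a polynomial $\phi$ is nonnegative on $[\alpha,\beta]$, then $\phi(p)\in Q_{O(1+\deg\phi)}$. This follows from the Markov–Lukács representation of $\phi$ and the identity

$$(\beta-\alpha)(t-\alpha)(\beta-t)=(t-\alpha)^2(\beta-t)+(\beta-t)^2(t-\alpha).$$

**(R2)** If $s_i,t_i$ are squares and $s_i-t_i\in Q$, then $\prod s_i-\prod t_i\in Q$. This follows by telescoping, and the degrees add.

Our smoothing device is Newman's polynomial [21]. For integers $J,\mu\ge1$, let

$$H(t)=\prod_{j=0}^J(t+2^{-j})^\mu .$$

It satisfies

$$|H(-t)|\le3^{-\mu}\max\{1,t\}^\mu H(t)\qquad(t\ge2^{-J}).\tag{5}$$

Indeed, each ratio $|t-2^{-j}|/(t+2^{-j})$ is at most $1$. For $t\le1$ one of them is at most $1/3$, and for $t\ge1$ we have $(t-1)/(t+1)\le t/3$.

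The idea of using $H$ to remove constraint products from a Stengle identity is due to Zhao and Gan [11]. We give a direct proof of the polynomial version that we need.

**Lemma 5.** *Let $Q$ be Archimedean. For small $\epsilon$ there are a polynomial $S$ and a number $1\le\rho\le\exp(O(L^2))$ such that*

$$S,\qquad\rho-S,\qquad(f-f^*+\epsilon)S-1$$

*all belong to $Q_{O(L)}$.*

**Proof.** Put $z=f-f^*$. Since $z\ge0$ on $X_0$, the Krivine–Stengle theorem [13] gives

$$zs=z^{2N}+s',$$

where $N\ge1$ and $s,s'$ have the form $\sum_{K\subseteq I}\sigma_K\prod_{i\in K}(-g_i)$ with $\sigma_K\in\Sigma$. Let $\eta=\epsilon^{2N}/6$ and $\delta=\eta/C_0$, where $C_0$ is a large constant. Put $p_i=\delta-g_i$, so that $p_i-\delta$ and $1-p_i$ lie in $Q_{O(1)}$. A set used as a subscript on $p$, $G$ or $E$ denotes a product over that set. All certificates below have degree $O(L)$.

*(1) Removing products.* Take $J=O(L)$ with $4^{-J}\le\delta$. Fix $\mu$ so that $\gamma=9\cdot3^{-\mu}$ satisfies $(1+\gamma)^m\le2$. Write $H(t)=A(t^2)+tB(t^2)$. For $\sqrt\delta\le t\le1$, inequality (5) gives $A(t^2)\ge H(t)/3$ and

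$$|t^2B(t^2)^2-A(t^2)^2|=|H(t)H(-t)|\le\gamma A(t^2)^2 .$$

Put $G_i=A(p_i)^2$ and $E_i=p_iB(p_i)^2-G_i$. By (R1) and (R2), $\gamma^{2|K'|}G_{K'}^2-E_{K'}^2\in Q$ for every nonempty $K'\subseteq I$. The identity $2a(a+b)=(a+b)^2+a^2-b^2$ then gives

$$G_{K'}\big(\gamma^{|K'|}G_{K'}+E_{K'}\big)\in Q .$$

Fix $K\subseteq I$. Multiply this element by the square $G_{I\setminus K'}G_{K\setminus K'}$, sum over all nonempty $K'\subseteq K$, and add $(2-(1+\gamma)^{|K|})G_IG_K$. The result is $G_I\prod_{i\in K}(G_i+E_i)\in Q$. Hence

$$wp_K\in Q\quad(K\subseteq I),\qquad\text{where } w=\prod_{i\in I}A(p_i)^2B(p_i)^2 .$$

Replacing each $-g_i$ by $p_i$ changes $s$ by $\sum_{j=1}^m\delta^jr_j$, with fixed polynomials $r_j$. Since $Q$ is Archimedean, $\eta-\sum_j\delta^jr_j\in Q_{O(1)}$ when $C_0$ is large enough. The same holds for $s'$. As $w$ is a square, we obtain

$$w(s+\eta)\in Q,\qquad w(s'+\eta)\in Q.\tag{6}$$

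On $[0,1]$, both $A$ and $B$ lie between $H(0)=2^{-\mu J(J+1)/2}$ and $H(1)\le e^{2\mu}$. By (R1) and (R2), $w-w_0\in Q$ and $w_1-w\in Q$, where $w_0=H(0)^{4m}$ and $w_1=H(1)^{4m}$.

*(2) Construction of $S$.* Let $v=z+\epsilon$ and $\tilde s=s+\eta+2N\epsilon^{2N-1}$. Then

$$v\tilde s-3\eta=(s'+\eta)+\epsilon(s+\eta)+\eta(1+v)+\eta(1-\epsilon)+\big[z^{2N}+2N\epsilon^{2N-1}v-\epsilon^{2N}\big].$$

The bracket is $z^{2N}$ minus its tangent line at $z=-\epsilon$, so it is a sum of squares. Multiplying by $w$ and using (6) gives $vw\tilde s-3\eta w_0\in Q$.

Also $w\tilde s\in Q$ by (6). For a constant $C_1>0$ we have $C_1-\tilde s\in Q_{O(1)}$, and therefore $C_1w_1-w\tilde s\in Q$. Take $S=w\tilde s/(3\eta w_0)$ and $\rho=C_1w_1/(3\eta w_0)$. ☐

**Theorem 2.** *Let $(P)$ be a fixed problem with $Q$ Archimedean. For all small $\epsilon>0$:*

*(i) $(f-f^*+\epsilon)^k\in Q_d$ for some odd $k$ and some $d=O(\epsilon^{-1/4}\log^2(1/\epsilon))$;*

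*(ii) $\psi(f-f^*+\epsilon)\in Q_d$ for some nonzero nonnegative combination $\psi$ of odd powers and some $d=O(\log^3(1/\epsilon))$.*

*Here $k$ and $\psi$ depend on $\epsilon$ and on the problem.*

**Proof.** Let $u=f-f^*+\epsilon$ and $v=u-\epsilon/2$. Take $S$ and $\rho$ from Lemma 5, applied with $\epsilon/2$. Suppose that univariate polynomials $U,V$ are nonnegative on $\mathbb R$ and satisfy

$$V(t)\ge tU(t)\qquad(t\ge\epsilon/2).\tag{7}$$

Then $V(t)-(t-\epsilon/2)U(t)$ is nonnegative on $\mathbb R$. Hence

$$\rho V(u)-U(u)=V(u)(\rho-S)+\big(V(u)-vU(u)\big)S+U(u)(vS-1)\in Q .$$

By (R1), every polynomial $\psi$ with $\psi\ge\rho V-U$ on $[-1,1]$ therefore satisfies $\psi(u)\in Q_d$, where $d=O(L+\deg U+\deg V+\deg\psi)$.

(i) Let $T_j$ be the Chebyshev polynomial of degree $j$, and put

$$T(s)=\theta\,T_j\!\left(\frac{3+2\sqrt\epsilon-2s}{3-2\sqrt\epsilon}\right),$$

where $\theta>0$ is chosen so that $T(0)=2$. At $s=0$ the argument of $T_j$ is at least $1+\sqrt\epsilon$, so $\theta\le4(1+\epsilon^{1/4})^{-j}$. We can thus choose $j=O(\epsilon^{-1/4}L^2)$ with $4\rho\theta^2\le\epsilon$. Define the polynomials

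$$U(t)=\big[t^jT(t+\epsilon/t)\big]^2,\qquad V(t)=2\theta^2\epsilon^{-1}t^{2j+2}(1+t^{4j}).$$

For $\epsilon/2\le t\le2$ we have $t+\epsilon/t\in[2\sqrt\epsilon,3]$, so $|T(t+\epsilon/t)|\le\theta$. For $t>2$ the argument of $T_j$ has modulus at most $t$, so $|T(t+\epsilon/t)|\le\theta(2t)^j\le\theta t^{2j}$. These two bounds give (7).

On $[-1,1]$ we have $\rho V\le t^{2j+2}$, and for $t<0$ we have $U\ge4t^{2j}$. It follows that $\rho V-U\le t^{2j+1}$ on $[-1,1]$. Take $k=2j+1$.

(ii) Take $H$ with $J=O(L)$ and $\mu=O(L^2)$ such that $2^{-J}\le\epsilon/2$ and $9^\mu\ge2\rho$. Put

$$U(t)=H(-t)^2,\qquad V(t)=9^{-\mu}(1+t^{2\mu+2})H(t)^2,\qquad\psi(t)=H(t)^2-H(-t)^2 .$$

Inequality (5) gives (7), and $\psi\ge\rho V-U$ on $[-1,1]$. The polynomial $\psi$ is twice the odd part of $H^2$, so its coefficients are nonnegative. All degrees are $O(\mu J)=O(L^3)$. ☐

## 3. Algorithm

The condition $(f-c)^k\in Q_d$ is not linear in $c$. The following method approaches $f_{k,d}$ through semidefinite programs of one fixed size.

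> **Algorithm 1.**
>
> **Step 1.** Choose an odd $k$, a degree $d\ge k\deg f$, a tolerance $\epsilon>0$ and a lower bound $c_1\le f^*$. Set $j=1$.
>
> **Step 2.** Solve the semidefinite program
> $$\nu_j=\sup\{\nu:\ (f-c_j)^k-\nu\in Q_d\}.$$
>
> **Step 3.** If $\nu_j\le(\epsilon/2)^k$, return $c_j$. Otherwise put $c_{j+1}=c_j+\nu_j^{1/k}$, increase $j$ by one, and repeat Step 2.

**Theorem 3.** *With exact solutions in Step 2, Algorithm 1 stops and returns a value with $f_{k,d}-\epsilon\le c_j\le f^*$. If the data are convex and $k,d$ are as in Theorem 1, then*

$$0\le f^*-c_j\le2^{1-j}(f^*-c_1),$$

*and the algorithm stops at the latest when $2^{2-j}(f^*-c_1)\le\epsilon$. In this case $k$ and $d$ do not depend on $\epsilon$.*

**Proof.** Evaluation on $X_0$ gives $\nu_j\le(f^*-c_j)^k$, so all iterates are at most $f^*$. Each update raises $c_j$ by more than $\epsilon/2$, so the algorithm stops.

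Suppose $c_j<c<f_{k,d}$ and put $a=c-c_j$. By (2), $(f-c)^k\in Q_d$. The polynomial $(t+a)^k-t^k-(a/2)^k$ is nonnegative on $\mathbb R$. Substituting $t=f-c$ gives $\nu_j\ge(a/2)^k$. Letting $c\uparrow f_{k,d}$, we obtain

$$\nu_j\ge\big((f_{k,d}-c_j)/2\big)^k\qquad\text{whenever }c_j<f_{k,d}.$$

Thus the stopping test implies $f_{k,d}-c_j\le\epsilon$. When $f_{k,d}=f^*$, every update at least halves $f^*-c_j$, and the test is met once $f^*-c_j\le\epsilon/2$. ☐

**Remark 2.** The polynomial $\psi$ in Theorem 2(ii) is increasing, so (2) holds for it as well. Its best bound can be found by bisection on $c$.

## 4. Examples

The following three examples show the limits of the preceding results.

**Example 1 (the power is needed).** Let $f$ be a convex form of even degree that is not a sum of squares [10], and let $g_1=\|x\|^2-1$ (compare [8]). Then $f^*=0$. If $f=\sigma_0-\sigma_1g_1$, the terms of lowest degree would express $f$ as a sum of squares. So $f\notin Q$. Each $Q_d$ is closed, because $X_0$ has interior points. Hence $f_{1,d}<f^*$ for every $d$, whereas Theorem 1 gives $f_{k,d}=f^*$ for suitable $k$ and $d$.

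**Example 2 (the exponent can be exponential in $n$).** For even $D\ge2$, consider the convex problem

$$\min\,-x_n\quad\text{s.t.}\quad x_1^D\le0,\quad x_i^D-x_{i-1}\le0\ \ (2\le i\le n),\quad\|x\|^2-1\le0 .$$

Here $X_0=\{0\}$ and $f^*=0$. Evaluate a certificate for $f^k$ along $x_i=t^{D^{n-i}}$, with $t>0$ small. This gives $t^k\le\sigma_1(x)t^{D^n}$, so $k\ge D^n$.

**Example 3 (the nonconvex rates are sharp).** Up to signs and scaling, the following problem is the one used in [11] for $k=1$:

$$\min u\quad\text{s.t.}\quad h_1=ux\ge0,\quad h_2=uy\ge0,\quad h_3=u(xy+u^4)\ge0,\quad h_4=3-u^2-x^2-y^2\ge0 .$$

Its quadratic module is Archimedean. The origin is feasible, and $u<0$ would force $x,y\le0$ and $xy<0$. Hence $f^*=0$.

**Theorem 4.** *For Example 3 there is $\gamma>0$ such that, for all small $\epsilon>0$:*

*(i) if $k$ is odd and $(u+\epsilon)^k\in Q_d$, then $d\ge\gamma\epsilon^{-1/4}\log^2(1/\epsilon)$;*

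*(ii) if a polynomial $\phi$ is negative on $[-1,-\epsilon)$ and $\phi(u)\in Q_d$, then $d\ge\gamma\log^3(1/\epsilon)$.*

In particular, Theorem 1 fails without convexity. The size estimate (9) below parallels one in [11]. The last part of the proof uses the classical Blaschke product argument of rational approximation (compare [21]).

**Proof.** In (i), take $\phi(u)=(u+\epsilon)^k$. We may assume $d\le\epsilon^{-1/3}$, since otherwise both bounds hold. Put $h_0=1$ and write

$$\phi(u)=\sum_{i=0}^4\|\mathbf q_i\|^2h_i,\qquad\mathbf q_i=\sum_\alpha\mathbf q_{i\alpha}(u)\,x^{\alpha_1}y^{\alpha_2},$$

with vector-valued polynomials $\mathbf q_i$. Let $\lambda=4(d+1)^2$. For small $\epsilon$ we have $\lambda\le\epsilon^{-3/4}$.

*(1) The coefficients are small for $u\ge0$.* On $[0,1]\times[0,\frac12]^2$, every $h_i$ is at least $uxy$. So $0\le uxy\|\mathbf q_i\|^2\le\phi(u)$ there. By Markov's inequality, each differentiation in $x$ or $y$ increases the supremum norm on $[0,\frac12]^2$ by a factor of at most $\lambda$.

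The value $u\|\mathbf q_i\|^2$ is an average of $\partial_x\partial_y(uxy\|\mathbf q_i\|^2)$, so it is at most $\lambda^2\phi(u)$. Now apply Markov's inequality to the inner products of $\mathbf q_i$ with unit vectors. It follows that the polynomials

$$p_{i\alpha}(u)=\lambda^{-2-2|\alpha|}\,u\,\|\mathbf q_{i\alpha}(u)\|^2,$$

which have degree at most $d+1$, satisfy

$$0\le p_{i\alpha}\le\phi\quad\text{on }[0,1].\tag{8}$$

*(2) Some coefficient is large for $u<0$.* Fix $\tau\in(\epsilon,\sqrt\epsilon]$ and let $M=\max_{i,\alpha}|p_{i\alpha}(-\tau)/\phi(-\tau)|$. We claim that

$$\log M\ge L^2/3000.\tag{9}$$

Substitute $(-\tau,-rx,-ry)$ for $(u,x,y)$, with $r=\epsilon^{7/8}$, and divide by $|\phi(-\tau)|$. After absorbing positive factors, each at most $3$, we obtain

$$-1=\sum_{i=0}^4\|\mathbf v_i\|^2\tilde h_i,\qquad(\tilde h_0,\dots,\tilde h_4)=\big(1,\ x,\ y,\ -xy-\eta,\ 1-\eta'(x^2+y^2)\big),$$

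where $0<\eta\le\epsilon^{1/4}$ and $0<\eta'\le\epsilon$. The coefficients of $\mathbf v_i$ satisfy

$$\|\mathbf v_{i\alpha}\|^2\le3\tau^{-1}\lambda^2(\lambda r)^{2|\alpha|}M\le\epsilon^{-3+|\alpha|/4}M .$$

Let $K=\lfloor L/200\rfloor$, and define a linear functional by

$$\mathcal L(x^ay^b)=(-1)^{ab}\,10^{a^2+b^2}.$$

We check that $\mathcal L(q^2\tilde h_i)\ge0$ whenever $\deg q\le K$. For $h\in\{1,x,y,-xy\}$, the matrix of $q\mapsto\mathcal L(q^2h)$ in the monomial basis has a positive diagonal. After symmetric scaling to unit diagonal, its $(\alpha,\alpha')$ entry has modulus $10^{-\|\alpha-\alpha'\|^2}$. Each absolute off-diagonal row sum is therefore below $1/2$. Under the same scaling, the terms with $\eta$ and $\eta'$ contribute absolute row sums of at most $2\eta$ and $3\eta'10^{8K+4}$. Both tend to zero with $\epsilon$, so all five matrices are diagonally dominant.

Let $\bar{\mathbf v}_i$ be the truncation of $\mathbf v_i$ to degree $K$, and put $E=1+\sum_i\|\bar{\mathbf v}_i\|^2\tilde h_i$. Then $\mathcal L(E)\ge1$. On the other hand, $E$ has only terms of degrees $K+1$ to $2K+2$. Each of its $O(K^2)$ coefficients is a combination, with factors of modulus at most one, of $O(K^2)$ products $\langle\mathbf v_{i\alpha},\mathbf v_{i\alpha'}\rangle$ with $|\alpha|+|\alpha'|\ge K-1$. Hence

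$$1\le O(K^4)\,\epsilon^{-3+(K-1)/8}\,10^{(2K+2)^2}M .$$

Since $\frac1{1600}-\frac{\log10}{10000}>\frac1{3000}$, this proves (9) for small $\epsilon$, uniformly in $\tau$.

*(3) Counting poles.* The function $w(z)=\sqrt{z/(z-1)}$ maps the complement of $[0,1]$ in the Riemann sphere conformally onto the right half-plane. List the images of the zeros of $\phi$ outside $[0,1]$, with multiplicity, followed by $d+1-\deg\phi$ copies of $w(\infty)=1$. Call these points $w_l$. There are at most $d+1$ of them, and they do not depend on $\tau$.

The function

$$\frac{p_{i\alpha}(z)}{\phi(z)}\prod_l\frac{w(z)-w_l}{w(z)+\overline{w_l}}$$

is holomorphic off $[0,1]$. By (8) and the maximum principle, its modulus is at most one. Evaluate it at $z=-\tau$ and put $s=w(-\tau)=\sqrt{\tau/(1+\tau)}$. Together with (9), this gives

$$\frac{L^2}{3000}\le\sum_l\log\left|\frac{s+|w_l|}{s-|w_l|}\right|\qquad\big(\epsilon^{1/2}\le s\le\tfrac12\epsilon^{1/4}\big).\tag{10}$$

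In case (i), each $w_l$ equals $\sqrt{\epsilon/(1+\epsilon)}$ or $1$. At $s=\frac12\epsilon^{1/4}$, every summand in (10) is $O(\epsilon^{1/4})$. This proves (i).

For (ii), integrate (10) with respect to $ds/s$. Each summand is nonnegative and has integral $\pi^2/2$ over $(0,\infty)$. Therefore

$$\frac{L^2}{3000}\Big(\frac L4-\log2\Big)\le\frac{\pi^2}{2}(d+1),$$

which proves (ii). ☐

## 5. Conclusions

Replacing $f$ by an odd power $[f-c]^k$ leaves the solutions unchanged but enlarges what sums of squares can certify. For feasible convex polynomial programs with finite value, it gives an exact certificate with no regularity assumption. For fixed Archimedean programs, the sharp worst-case degree is of order $\epsilon^{-1/4}\log^2(1/\epsilon)$ for one power and $\log^3(1/\epsilon)$ for a combination of odd powers.

These are existence and asymptotic results, and we make no claim about numerical performance. The constants in Theorem 2 are not explicit, and Theorem 1 does not bound the degree of the multipliers. We leave open whether the exponent is uniform without the Archimedean assumption, and how close the best uniform exponent is to the lower bound $D^n$ of Example 2.
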